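\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{suppthm}{Theorem}[subsection]
\newtheorem{suppcor}[suppthm]{Corollary}

\title{Visited Cells: A Short Proof of the Characterization of\\
Proper Generation under Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Li and Zhang's characterization of the finite language
families that can be properly generated under \emph{replay}, where an adversary
may feed the learner points of its own earlier proposals. Our learner records
its first proposal and the cells of the Venn diagram that the input has visited.
It proposes only subsets of this record, so replay can never change the record.
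This removes the candidate elimination, the comparison of residual languages,
and the simultaneous induction of the original proof. We also shorten the proof
of the other theorem in their main text, on mistakes and convergence for
staircase families, by deriving Pareto optimality from one geometric series.
Both theorems are proved in full from the definitions.
\end{abstract}

\section{Introduction}

What can a learner trust when its own outputs come back as data? In
\emph{language generation in the limit} \citep{km}, a learner watches an
enumeration of an unknown language and must eventually produce only valid
material. A \emph{proper} learner does so by proposing members of a known family.
Under \emph{replay} \citep{replay}, any point of any earlier proposal may be
inserted into the enumeration. One bad proposal can then corrupt the input
forever.

\citet[Theorem~1]{lz} determined the finite families for which a deterministic
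proper learner can still succeed. The harder direction is to build the learner,
and the difficulty is a circular dependence. Observations are reliable only if
the earlier proposals were safe, and proposals are safe only if the earlier
observations were reliable. Their proof carries both assertions through an
induction and then argues separately for convergence.

We choose a learner for which this dependence does not arise. Its proposals stay
inside a set that it has already recorded, on every input and whatever the target
may be. Our contributions are as follows.

\begin{itemize}
\item \textbf{A short proof of the replay characterization.}
This is our main contribution. The learner is defined in one paragraph and
verified in another, with no auxiliary lemma (Appendix~\ref{app:main}).

\item \textbf{A shorter proof of the staircase frontier.}
For Theorem~2 of \citet{lz}, we show that all the proposed mistake bounds have
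the same weighted average. Hence none of them can improve on another
(Appendix~\ref{app:stair}).
\end{itemize}

\section{Related Work}

\paragraph{Generation under replay.}
\citet{replay} introduced the model and found four languages that defeat every
proper learner. \citet{lz} lowered this number to three, using a family of
\citet{memory}, and proved the characterization studied here. Theirs is the only
earlier proof we know. Our necessity argument is theirs, and goes back to the
indistinguishability argument of \citet{replay}. What is new here is the proof of
sufficiency.

\paragraph{Cautious learners.}
Several earlier ideas are close to ours. For uniform generation of single points,
\citet{replay} neutralize replay during an initial phase by repeating a point
already observed. \citet{echo} resist replay in online classification with the
closure algorithm. Waiting for a finite set of examples that justifies a guess is
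familiar from strong-monotonic identification \citep{monotonic}. Partitioning a
universe by membership in finitely many languages is also standard, and
\citet{memory} use it to prove density bounds.

\paragraph{Mistakes and convergence.}
Staircase families come from the tradeoff example of
\citet[Theorem~6.4]{mistake}, who also use weights on languages to design
generators. \citet{lz} found the exact deterministic frontier. We keep their lower
bound, describe the optimal generators more compactly, and replace their
optimality argument. Certifying Pareto optimality by a positively weighted sum is
a standard device. Our observation is that one choice of weights works for the
entire frontier.

\section{Theoretical Findings}

We state the two theorems and explain what changes in their proofs.
Appendix~\ref{app:proofs} contains the formal models and the complete arguments.

\subsection{Keeping a record that replay cannot change}
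\label{sec:replay}

Suppose that the target is $K$ and the first proposal is $L_j$. The adversary is
now free to enumerate $L_j\cup K$, so the learner cannot expect to learn more than
this union. The theorem says that it suffices for the union, together with the
first observation, to determine a valid proposal.

\begin{result}[Proper generation under replay; \citealp{lz}]
\label{thm:replay}
For $N\ge1$ countably infinite languages $L_1,\ldots,L_N$, the following are
equivalent.
\begin{enumerate}
\item Some deterministic learner properly generates the family in the limit under
replay.
\item Each $x\in\bigcup_iL_i$ has an index $j$ such that, when $\{i:x\in L_i\}$ is
partitioned into groups by the value of $L_i\setminus L_j$, the intersection of
the languages in each group contains a member of the family.
\end{enumerate}
\end{result}

Li and Zhang's learner maintains a set of candidate targets and searches it for a
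least residual $L_i\setminus L_j$. Their analysis shows that the candidates always
form a union of groups, that the target survives while the proposals remain safe,
and that suitable witness points eventually eliminate every candidate whose
residual fails to contain the target's.

Our learner keeps one growing set instead:
\[
 Z_n=L_j\cup(\text{the cells of the Venn diagram visited up to round }n).
\]
It acts as though $Z_n$ were already $L_j\cup K$, and repeats $L_j$ if no possible
target fits that equation. Either way, its proposal lies inside $Z_n$. Only a
point of the target can therefore enlarge $Z_n$, and after finitely many rounds
$Z_n$ is indeed $L_j\cup K$. No candidate is ever eliminated, and no residuals
are compared by inclusion.

\subsection{Certifying the staircase frontier by one identity}
\label{sec:stair}

Take pairwise disjoint sets $C_1,R_1,C_2,R_2,\ldots$, with each $C_k$ finite and
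nonempty and each $R_k$ countably infinite. Put $P_i=C_1\cup\cdots\cup C_i$,
$s_i=|P_i|$, and $L_i=P_i\cup R_i$. Here there is no replay, and a generator $G$
outputs one unobserved point at a time. On target $L_i$, let $M_i(G)$ be its
worst-case number of mistakes, and let $D_i(G)$ be the number of observations
after which it is certain to make no more.

For a binary sequence $\sigma=(\sigma_k)_{k\ge1}$, let $J_i(\sigma)$ consist of
the indices $k<i$ with $\sigma_k=1$, together with $i$ itself if $\sigma_i=0$. Set
\[
 m_i(\sigma)=|J_i(\sigma)|,\qquad
 d_i(\sigma)=\max\bigl(\{0\}\cup\{s_k+1:k\in J_i(\sigma)\}\bigr).
\]

\begin{result}[The staircase frontier; \citealp{lz}]
\label{thm:stair}
The following hold for deterministic generators.
\begin{enumerate}
\item For each $G$ there is a $\sigma$ with $M_i(G)\ge m_i(\sigma)$ and
$D_i(G)\ge d_i(\sigma)$ for all $i$.
\item For each $\sigma$ there is a $G_\sigma$ with $M_i(G_\sigma)=m_i(\sigma)$ and
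$D_i(G_\sigma)=d_i(\sigma)$ for all $i$.
\item The Pareto-optimal profiles $(M_i,D_i)_{i\ge1}$ are precisely those of the
generators $G_\sigma$.
\end{enumerate}
\end{result}

The bit $\sigma_k$ charges one mistake either to $L_k$ or to all later targets.
If $L_i$ has weight $2^{-i}$, the two choices cost the same. This replaces the
original case analysis over three consecutive indices.

\section{Discussion and Conclusion}

After its first proposal $L_j$, a learner for a finite family can always recover
$L_j\cup K$, and the adversary can hide everything else. The two directions of
Theorem~\ref{thm:replay} are these two facts.

\paragraph{Memory.}
Our learner has finitely many states, but it stores a set of up to $2^N-1$ cells,
where Li and Zhang's stores a set of at most $N$ indices.
Theorem~\ref{thm:replay} makes no claim about memory. Their separate corollary
does, and Appendix~\ref{app:memory} recovers it by obtaining their learner from
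ours through a change of record.

\paragraph{Infinite families.}
Our proof needs the target to consist of finitely many cells. This can fail for
an infinite family, and we make no claim about that case.

\subsection*{AI Use Statement}
This paper was written by an AI system. Unlike the proofs of \citet{lz}, the
proofs below have not been checked in Lean.

\appendix
\section{Theoretical Findings: Proofs}
\label{app:proofs}

Appendix~\ref{app:replay} proves Theorem~\ref{thm:replay}, and
Appendix~\ref{app:stair} proves Theorem~\ref{thm:stair}. The two are independent,
and neither relies on a cited result.

\subsection{Proper generation under replay}
\label{app:replay}

\subsubsection{The model}

Let $X=L_1\cup\cdots\cup L_N$, where the list may contain repetitions. In round
$n\ge0$ the learner observes $x_n\in X$ and outputs an index
$j_n\in\{1,\ldots,N\}$, which may be any function of $x_0,\ldots,x_n$. We call
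$L_{j_n}$ its \emph{proposal}. The input is a \emph{complete replay text} for a
target $K$ in the family if every point of $K$ occurs in it and
\[
 x_n\in K\cup\bigcup_{t<n}L_{j_t}\qquad\text{for all }n\ge0.
\]
In particular, $x_0\in K$. The learner is \emph{successful} if, for every target
$K$ and every complete replay text for $K$, we have $L_{j_n}\subseteq K$ for all
large $n$.

\subsubsection{The characterization}
\label{app:main}

Two languages agree outside $L_j$ exactly when they have the same union with
$L_j$. The groups in Theorem~\ref{thm:replay} are therefore the nonempty sets of
the form
\[
 E(x,j,Z)=\{i: x\in L_i\text{ and }L_j\cup L_i=Z\},\qquad Z\subseteq X,
\]
and the theorem reads as follows.

\begin{suppthm}[Theorem~\ref{thm:replay} restated]
\label{thm:main}
A successful learner exists if and only if each $x\in X$ has an index $j$ such
that every nonempty set $E=E(x,j,Z)$ has an index $h(E)$ with
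$L_{h(E)}\subseteq\bigcap_{i\in E}L_i$.
\end{suppthm}

\begin{proof}
\emph{Necessity.}
Let $j$ be the reply of a successful learner to the first observation $x$, and let
$E=E(x,j,Z)$ be nonempty. Present $x$ and then enumerate $Z$. This is a complete
replay text for every $L_i$ with $i\in E$, because $x\in L_i$ and $Z=L_j\cup L_i$.
Since $E$ is finite, any sufficiently late output serves as $h(E)$.

\medskip
\emph{Sufficiency.}
The \emph{cell} $[y]$ of $y\in X$ is the set of points lying in exactly the same
languages as $y$. There are finitely many cells, and each language is a union of
cells. In round $0$ the learner outputs the index $j$ that the condition provides
for $x_0$. It keeps the record
\[
 Z_{-1}=L_j,\qquad Z_n=Z_{n-1}\cup[x_n]\quad(n\ge0).
\]
In round $n\ge1$ it outputs $h(E)$ if $E=E(x_0,j,Z_n)$ is nonempty, and $j$
otherwise. In the first case $L_{h(E)}\subseteq L_i\subseteq Z_n$ for any
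$i\in E$. Hence, on every input,
\begin{equation}
\label{eq:inside}
 L_{j_n}\subseteq Z_n\qquad\text{for all }n\ge0.
\end{equation}

Now let the input be a complete replay text for $K$. If $Z_n\ne Z_{n-1}$, then
$x_n\notin Z_{n-1}$, as $Z_{n-1}$ is a union of cells. By~\eqref{eq:inside}, $x_n$
lies in no earlier proposal, so $x_n\in K$. Thus only cells of $K$ are ever added
to the record. Each of the finitely many cells of $K$ is eventually visited, so
$Z_n=L_j\cup K$ for all large $n$. From then on $E(x_0,j,Z_n)$ contains an index
of $K$, and the proposal is contained in $K$.
\end{proof}

\subsubsection{Recovering the memory bound}
\label{app:memory}

The proof of Theorem~\ref{thm:replay} is complete. For comparison, we also derive
the quantitative corollary that accompanies it in \citet{lz}. We keep our output
rule and enlarge the record, which turns our learner into theirs. The
\emph{profile} of a point $y$ is $\{i:y\in L_i\}$.

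\begin{suppcor}[\citealp{lz}]
Under the condition of Theorem~\ref{thm:main}, some learner sees only profiles and
has at most $1+N2^N$ states. On a complete replay text for $K$, it changes its
output at most $N$ times and settles on a subset of $K$. All its proposals are
inclusion-minimal in the family and lie in $L_{j_0}\cup K$.
\end{suppcor}

\begin{proof}
Replacing $L_j$ by a smaller member of the family only refines the groups, and
$L_{h(E)}$ may also be replaced by a smaller member. So choose both to be minimal,
with $j$ depending only on the profile of $x_0$ and $h(E)$ only on $E$. Run the
same output rule with $Z_n$ replaced by
\[
 Z'_n=\bigcap_{i\in A_n}(L_j\cup L_i),\qquad
 A_n=\{i:x_0\in L_i\text{ and }x_1,\ldots,x_n\in L_j\cup L_i\},
\]
where an empty intersection means $X$. The sets $Z'_n$ increase and contain
$Z_n$, and~\eqref{eq:inside} holds for them as before.

An index of $K$ lies in $A_0$. If it lies in $A_{n-1}$, then
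$x_n\in K\cup Z'_{n-1}\subseteq L_j\cup K$, so it lies in $A_n$. Hence
$Z_n\subseteq Z'_n\subseteq L_j\cup K$ throughout, with equality once all cells of
$K$ have been visited. This gives containment and convergence.

Since $Z'_n$ contains all observations so far,
$E(x_0,j,Z'_n)=\{i\in A_n:L_j\cup L_i=Z'_n\}$. After round $0$ the output is
therefore a function of $(j,A_n)$, and this pair can be updated from profiles.
These pairs and one initial state give the state bound. The nonempty set $A_n$
shrinks at most $N-1$ times, and one further change of output may occur in
round~$1$.
\end{proof}

\subsection{The staircase frontier}
\label{app:stair}

\subsubsection{Streams and guarantees}

We use the notation of Section~\ref{sec:stair}. A generator maps each finite list
of distinct points, including the empty list, to a point not on the list. A
\emph{stream} for $L_i$ is an infinite sequence of distinct points of $L_i$. The
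generator \emph{errs at time} $t\ge0$ if its output on the first $t$ points is
outside $L_i$. Over all streams for $L_i$, $M_i(G)$ is the supremum of the number
of errors, and $D_i(G)$ is the least nonnegative integer exceeding every error
time, or $\infty$ if there is none. A generator's profile $(M_i,D_i)_{i\ge1}$ is
\emph{Pareto optimal} if no generator has a different profile that is at most as
large in every coordinate.

Fix an enumeration of each $C_k$ and each $R_k$. Let $w_i$ be the stream that
lists $C_1,\ldots,C_i$ and then $R_i$. Our lower bounds use only the streams
$w_i$, so the proof also applies if streams must enumerate the whole target.

\subsubsection{Proof of Theorem~\ref{thm:stair}}

\begin{proof}
\emph{Lower bound.}
Fix $G$. The streams $w_i$ with $i\ge k$ all begin with the same list of $P_k$.
Let $y_k\notin P_k$ be the output of $G$ on this list, and set $\sigma_k=1$
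exactly when $y_k\in R_k$. If $k<i$ and $\sigma_k=1$, then $y_k\notin L_i$. If
$\sigma_i=0$, then $y_i\notin P_i\cup R_i=L_i$. So on $w_i$ the generator errs at
each of the distinct times $s_k$ with $k\in J_i(\sigma)$. This proves part~1.

\medskip
\emph{Attainment.}
Given the observed set $S$, let $k$ be least with $S\subseteq L_k$. If there is no
such $k$, output any unobserved point. Otherwise $G_\sigma$ outputs the first
unobserved point of $w_k$, with one exception: if $S=P_k$ and $\sigma_k=0$, it
outputs the first point of $C_{k+1}$.

On target $L_i$ we have $k\le i$. If $k=i$, the output is wrong exactly in the
exceptional case. If $k<i$, then $S\subseteq L_k\cap L_i=P_k$. The output then
lies in $P_{k+1}\subseteq L_i$, unless $S=P_k$ and $\sigma_k=1$, when it lies in
$R_k$ and is wrong. As $L_k$ is the first language containing $P_k$, we conclude
that $G_\sigma$ errs exactly when $S=P_k$ for some $k\in J_i(\sigma)$. Such a set
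can occur only at time $s_k$, and all of them occur on $w_i$. This proves part~2.

\medskip
\emph{Optimality.}
Since $m_i(\sigma)=1-\sigma_i+\sum_{k<i}\sigma_k$, every $\sigma$ satisfies
\begin{equation}
\label{eq:weights}
 \sum_{i\ge1}2^{-i}m_i(\sigma)
 =\sum_{k\ge1}\Bigl((1-\sigma_k)2^{-k}+\sigma_k\sum_{i>k}2^{-i}\Bigr)
 =\sum_{k\ge1}2^{-k}=1.
\end{equation}
Suppose that $G$ is at least as good as $G_\sigma$ in every coordinate, and let
$\tau$ be the sequence that part~1 gives for $G$. Then
$m_i(\tau)\le M_i(G)\le m_i(\sigma)$ for all $i$, and~\eqref{eq:weights} forces
equality. Hence $\tau=\sigma$, since at a first index of disagreement the two
values of $m_i$ would differ by one. Part~1 now shows that $G$ has the same
profile as $G_\sigma$, so this profile is Pareto optimal. Conversely, by parts~1
and~2, some $G_\sigma$ is at least as good as any given generator, and so every
Pareto-optimal profile is that of some $G_\sigma$.
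\end{proof}

\end{document}
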